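# A Short Convergence Proof for the Elastic String Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Moré and Munson for the elastic string algorithm. We work under their hypotheses: the function is twice continuously differentiable, a barrier separates the endpoints, the number of breakpoints with a positive multiplier stays bounded, and one of two growth conditions holds (in the coercive case, together with an upper bound on the computed heights). The conclusion is that the computed paths have limit points, and that each limit path contains a critical point where the Hessian has a nonpositive eigenvalue. The proof rests on one Taylor expansion at one breakpoint and needs no estimates of the multipliers. It also shows that the gradient at this breakpoint is $O(1/m)$ for a string with $m$ breakpoints.

## 1 Introduction

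Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable, and let $\Gamma$ be the set of continuous paths $p:[0,1]\to\mathbb{R}^n$ from $x_a$ to $x_b$. According to the mountain-pass theorem, which goes back to Ambrosetti and Rabinowitz [1], the number

$$\gamma=\inf_{p\in\Gamma}\ \max_{t\in[0,1]} f[p(t)] \tag{1.1}$$

is a critical value of $f$, provided that it exceeds $f(x_a)$ and $f(x_b)$ and that a compactness condition holds. Critical points of this kind describe transition states in chemistry and unstable solutions of elliptic equations.

Numerical work based on (1.1) includes the descent method of Choi and McKenna [3] for semilinear equations. Barutello and Terracini [2] and Lewis and Pang [4] work instead with the components of sublevel sets. Van Koten and Luskin [8] and Liu, Chen, and Ortner [5] analyze the string and nudged elastic band methods near a minimum energy path.

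Moré and Munson [6, 7] introduced the elastic string algorithm, which minimizes the largest value of $f$ at the breakpoints of a polygonal path with short links. Their main result is that, under the hypotheses listed in the abstract, each limit of these paths contains a critical point where the Hessian fails to be positive definite. The result consists of Theorems 5.5, 5.6, 5.7, and 6.3 of the preprint [6], which is the version we use for all comparisons. We know of no later proof by other authors.

The analysis in [6] first shows that some link eventually has a zero multiplier. It then estimates the link multipliers along straight portions of the string (Lemma 5.1) and across kinks in both directions (Lemma 5.4). An induction bounds all these multipliers, and a lower bound on one breakpoint multiplier then gives a small gradient (Theorem 5.5). The Hessian requires a separate argument with two cases (Theorem 5.7).

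We replace everything in this chain after the first step by one observation. Start at a link with a zero multiplier, and walk along the string to the first breakpoint $y$ with a positive multiplier. The gradient at $y$ points exactly along the next step $d$ of the string, and yet $f(y+d)\le f(y)$. Hence

$$\|\nabla f(y)\|\,\|d\|+\tfrac12\langle d,\nabla^2f(\xi)\,d\rangle\le 0$$

for some $\xi$ between $y$ and $y+d$. This inequality shows both that the gradient is $O(\|d\|)$ and that the Hessian is not positive definite.

The choice of $y$ and the expansion come from the proof of Theorem 5.7 in [6], where only the sign of the first-order term is used. Our contribution is to keep its value, which makes the multiplier estimates unnecessary. A similar alignment of gradients occurs at closest points of two components of a sublevel set in the work of Lewis and Pang [4]. The ideas for bounding the length of the string and for passing to the limit are those of [6]. We prove these steps in full, treating the two growth conditions together.

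Section 2 states the assumptions on $f$, and Section 3 describes the algorithm. Section 4 contains the proof, which consists of two lemmas and the main result, Theorem 4.3. Beyond elementary calculus, it uses only the Arzelà–Ascoli theorem.

## 2 Mountain Passes and Growth Conditions

Set $\beta=\max\{f(x_a),f(x_b)\}$. Our assumption on the shape of $f$ is that there is an $\omega$, possibly $+\infty$, such that

$$\beta<\gamma\le\omega\qquad\text{and}\qquad K=\{x\in\mathbb{R}^n:\beta<f(x)\le\omega\}\ \text{ is bounded}. \tag{2.1}$$

Note that $\beta<\gamma$ forces $x_a\ne x_b$.

Assumption (2.1) covers both settings of [6]. In each of them there is a closed set $S$ that meets every path in $\Gamma$ and satisfies $\inf_S f>\beta$. Thus $\gamma\ge\inf_S f>\beta$. For unbounded level sets, the growth condition in [6] is that, for some $r>0$,

$$f(x)\le\beta\qquad\text{if }\|x-x_a\|\ge r. \tag{2.2}$$

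Then (2.1) holds with $\omega=+\infty$. For bounded level sets, the condition is that, for some $r>0$ and $p_0\in\Gamma$,

$$f(x)>\max_{t\in[0,1]}f[p_0(t)]\qquad\text{if }\|x-x_a\|\ge r. \tag{2.3}$$

Then (2.1) holds with $\omega=\max_t f[p_0(t)]$.

## 3 The Elastic String Algorithm

The algorithm runs through an increasing sequence of positive integers $m$, called levels. At level $m$ it has a length bound $L_m\ge\|x_b-x_a\|$ and positive link bounds $h_0,\dots,h_m$ with sum $L_m$. These bounds are quasi-uniform: the ratio of any two is at most a constant $\kappa$ that does not depend on $m$. Therefore

$$\delta_m:=\max_k h_k\le\frac{\kappa L_m}{m+1}. \tag{3.1}$$

Write $x_0=x_a$, $x_{m+1}=x_b$, and $s_k=x_{k+1}-x_k$. The algorithm computes an arbitrary Kuhn–Tucker point $(\nu_m,x_1,\dots,x_m)$ of the problem

$$\min\left\{\nu:\ f(x_k)\le\nu\ \ (1\le k\le m),\quad \tfrac12\|s_k\|^2\le\tfrac12h_k^2\ \ (0\le k\le m)\right\}. \tag{3.2}$$

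In other words, the point is feasible, and there are nonnegative multipliers $\lambda_1,\dots,\lambda_m$ and $\mu_0,\dots,\mu_m$, with $\sum_k\lambda_k=1$, such that

$$\lambda_k\nabla f(x_k)=\mu_ks_k-\mu_{k-1}s_{k-1},\qquad 1\le k\le m, \tag{3.3}$$

$$f(x_k)=\nu_m\ \text{ if }\lambda_k>0,\qquad\quad \|s_k\|=h_k\ \text{ if }\mu_k>0. \tag{3.4}$$

We call the breakpoint $x_k$ *loaded* if $\lambda_k>0$. At least one breakpoint is loaded. We call the string *taut* if every $\mu_k$ is positive, and *slack* otherwise.

After a slack string the length bound is left unchanged. After a taut string it is replaced by

$$\min\left\{\eta L_m,\ m^{1/2}\|x_b-x_a\|\right\}, \tag{3.5}$$

where $\eta>1$ is fixed. Hence $L_m=O(m^{1/2})$, and (3.1) gives $\delta_m\to0$.

The output at level $m$ is the piecewise linear path $p_m\in\Gamma$ with $p_m(t_k)=x_k$, where $0=t_0<\dots<t_{m+1}=1$ is a quasi-uniform partition. After enlarging $\kappa$ if necessary, we have $t_{k+1}-t_k\ge1/(\kappa(m+1))$. By (3.1), $p_m$ is then Lipschitz continuous with constant $\kappa^2L_m$. Its length is at most $L_m$, so it lies in the compact set

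$$\Omega_m=\{x\in\mathbb{R}^n:\|x-x_a\|\le L_m,\ \|x-x_b\|\le L_m\}.$$

We make the same two assumptions on the iterates as [6]. There is an integer $l$ such that, at every level,

$$\text{at most } l \text{ breakpoints are loaded}\qquad\text{and}\qquad\nu_m\le\omega. \tag{3.6}$$

The second requirement is vacuous in the setting of (2.2). In the setting of (2.3) it is condition (6.1) of [6].

## 4 Convergence Analysis: Bounded and Unbounded Level Sets

We begin with the estimate for a single slack string. We write $\Lambda_1[A]$ for the least eigenvalue of a symmetric matrix $A$.

**Lemma 4.1** *Let $f$ be twice continuously differentiable on an open set containing $\Omega_m$. If the string at level $m$ is slack and $\nu_m>\beta$, then there are a loaded breakpoint $y$ and a point $\xi\in\Omega_m$ such that $\|\xi-y\|\le\delta_m$ and*

$$0\le\|\nabla f(y)\|\le-\tfrac12\,\delta_m\,\Lambda_1[\nabla^2f(\xi)]. \tag{4.1}$$

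**Proof.** Choose $j$ with $\mu_j=0$. Conditions (3.3) and (3.4) keep their form when the string is numbered from the other end, so we may assume that some loaded breakpoint has index greater than $j$. Let $k$ be the least such index, and put $y=x_k$. Summing (3.3) over the indices $j+1,\dots,k$ gives

$$\lambda_k\nabla f(y)=\mu_ks_k.$$

Since $f(y)=\nu_m>f(x_b)$, the vectors $s_k,\dots,s_m$ are not all zero. Let $d$ be the first nonzero one. Either $d=s_k$, or else $s_k=0$ and $\nabla f(y)=0$. In both cases $\nabla f(y)$ is a nonnegative multiple of $d$, and so $\langle\nabla f(y),d\rangle=\|\nabla f(y)\|\,\|d\|$.

The segment from $y$ to $y+d$ is a link of the string, so it lies in $\Omega_m$ and $f(y+d)\le\nu_m=f(y)$. By Taylor's theorem there is a $\xi$ on this segment with

$$0\ge f(y+d)-f(y)\ge\|\nabla f(y)\|\,\|d\|+\tfrac12\Lambda_1[\nabla^2f(\xi)]\,\|d\|^2.$$

Thus $\Lambda_1[\nabla^2f(\xi)]\le0$. Dividing by $\|d\|$ and using $\|d\|\le\delta_m$ gives (4.1). ■

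The second lemma shows that this estimate applies at all large levels. It combines ideas from [6, Lemmas 5.2, 5.3, and 6.2], and it is the only place where the bound $l$ is used.

**Lemma 4.2** *Let $f$ be continuously differentiable on $\mathbb{R}^n$, and assume* (2.1) *and* (3.6)*. Then $\liminf\nu_m\ge\gamma>\beta$, and the string is taut at only finitely many levels. In particular, $L_m$ is eventually constant.*

**Proof.** The set $C=\{x:f(x)=\gamma\}$ is closed and contained in $K$, so it is compact. Along $p_m$ the function $f$ starts below $\gamma$ and, by (1.1), reaches at least $\gamma$. Hence $p_m$ meets $C$, and one of $x_1,\dots,x_m$ lies within $\delta_m$ of $C$. Since $\delta_m\to0$ and $f$ is uniformly continuous on a bounded neighborhood of $C$, we obtain $\liminf\nu_m\ge\gamma$. For large $m$ we therefore have $\beta<\nu_m\le\omega$, and all loaded breakpoints lie in $K$.

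Suppose that the string is taut at such a level. By (3.4) its length is exactly $L_m$. At a breakpoint that is not loaded, (3.3) gives $\mu_ks_k=\mu_{k-1}s_{k-1}$, so the string does not change direction there. It thus consists of at most $l+1$ straight segments with endpoints in $K\cup\{x_a,x_b\}$. If $D$ is the diameter of this bounded set, then

$$L_m\le(l+1)D. \tag{4.2}$$

Once $m^{1/2}\|x_b-x_a\|\ge\eta(l+1)D$, rule (3.5) multiplies the length bound by $\eta$ at each taut level, while slack levels leave it unchanged. Infinitely many taut levels would therefore force $L_m\to\infty$, contrary to (4.2). ■

The convergence theorem now follows by compactness.

**Theorem 4.3** *Let $f$ be continuously differentiable on $\mathbb{R}^n$ and twice continuously differentiable on an open set containing the sets $\Omega_m$. Assume that $f$ satisfies* (2.1) *and that the iterates of the elastic string algorithm satisfy* (3.6)*. Then for all large $m$ there is a loaded breakpoint $y_m$ such that*

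$$\|\nabla f(y_m)\|=O(1/m),\qquad\limsup_{m\to\infty}\Lambda_1[\nabla^2f(y_m)]\le0. \tag{4.3}$$

*Moreover, $\{p_m\}$ has a limit point in the uniform norm. Every limit point $p^*$ belongs to $\Gamma$ and passes through a point $x^*$ with*

$$\nabla f(x^*)=0,\qquad\Lambda_1[\nabla^2f(x^*)]\le0,\qquad f(x^*)\ge\gamma. \tag{4.4}$$

**Proof.** By Lemma 4.2, after discarding finitely many levels we may assume that every string is slack, that $\nu_m>\beta$, and that $L_m=L$ and $\Omega_m=\Omega$ are fixed. Let $y_m$ and $\xi_m$ be the points given by Lemma 4.1, and let $\sigma$ be the maximum of $\|\nabla^2f\|$ on $\Omega$. Then (4.1) and (3.1) give

$$\|\nabla f(y_m)\|\le\frac{\sigma\kappa L}{2(m+1)},\qquad\Lambda_1[\nabla^2f(\xi_m)]\le0.$$

Since $\|\xi_m-y_m\|\to0$ and $\Lambda_1[\nabla^2f(\cdot)]$ is uniformly continuous on $\Omega$, this proves (4.3).

The paths $p_m$ lie in $\Omega$ and share the Lipschitz constant $\kappa^2L$, so the Arzelà–Ascoli theorem provides a limit point. Now let $p^*$ be the uniform limit of any subsequence. Clearly $p^*\in\Gamma$. Write $y_m=p_m(\tau_m)$, and refine the subsequence so that $\tau_m\to\tau\in[0,1]$. Along this subsequence $y_m\to x^*:=p^*(\tau)$. The first two claims in (4.4) follow from (4.3) by continuity, and the third follows from $f(y_m)=\nu_m$ and Lemma 4.2. ■

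Theorem 4.3 contains all the convergence theorems of [6]. Since $y_m$ is loaded, (4.3) implies that

$$\lim_{m\to\infty}\ \min_{\lambda_k>0}\|\nabla f(x_k)\|=0,\qquad\limsup_{m\to\infty}\ \min_{\lambda_k>0}\Lambda_1[\nabla^2f(x_k)]\le0.$$

Under (2.2) these are the conclusions of Theorems 5.5 and 5.7 of [6], and under (2.3) they are the conclusions of Theorem 6.3. The statement about limit paths contains Theorem 5.6.

The two minima above could be attained at different breakpoints. Theorem 4.3 obtains both properties at the same breakpoint, as is needed for the assertion in the abstract of [6] that the Hessian is not positive definite at the critical point itself. As in [6], we do not claim that $f(x^*)=\gamma$ or that $x^*$ has Morse index one.
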